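# What Does Lunch Cost? Sharp Approximation Thresholds for a Scale-Free Big-M in Linear Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard mixed-integer model of a linear bilevel problem needs a bound on the lower-level multipliers. The tightest bound is hard to compute, and the known general-purpose bounds are exponentially large. We ask by what factor a polynomial-time algorithm has to overshoot. We consider problems with a bounded high-point relaxation and $\ell$ lower-level constraints, each normalized by the range of its slack. Our target is the smallest big-$M$ that retains an optimal multiplier for every upper-level decision.

With one upper-level variable, this constant can be approximated within a factor of $\ell$, whereas $\ell-\ell^\varepsilon$ is NP-hard. With two variables, even $2^{(1-\varepsilon)L}$ is NP-hard, where $L$ is the encoding length. If only decisions of relative depth $\alpha>0$ need to be protected, one linear program achieves the factor $\ell(1+1/\alpha)$ in every dimension. For $\alpha\le 1/3$, this is optimal up to lower-order terms already for two variables, unless P = NP. The hard instances satisfy the linear independence constraint qualification almost everywhere. Requiring it everywhere, as an earlier hardness analysis does, turns the bilevel problem into a linear program.

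## 1. Introduction

We study the optimistic linear bilevel problem

$$
\min_{x,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in\arg\min_{\bar y}\{f^\top\bar y: Cx+D\bar y\ge b\}\tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\ell$ lower-level constraints. Let $s(x,y):=Cx+Dy-b$ be their slack vector. The high-point relaxation is

$$H:=\{(x,y):Ax+By\ge a,\ s(x,y)\ge0\},$$

and $H_x$ is its projection onto the $x$-variables. The dual polyhedron of the lower level is $\Lambda:=\{\lambda\ge0:D^\top\lambda=f\}$. Following Fortuny-Amat and McCarl [3], one usually solves (1) by optimizing over $(x,y)\in H$ and $\lambda\in\Lambda$ subject to

$$
s_i(x,y)\le M_p(1-z_i),\qquad \lambda_i\le M_dz_i,\qquad z_i\in\{0,1\},\qquad i=1,\dots,\ell.\tag{2}
$$

If $H$ is bounded, linear programming yields $M_p$. The difficulty lies in $M_d$, for which a common heuristic returns wrong answers [7].

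Kleinert, Labbé, Plein, and Schmidt [5] examine two sufficient conditions for $M_d$ to be correct. Their first proxy retains all vertices of $\Lambda$, and they prove that verifying it is coNP-complete. Their second proxy retains an optimal multiplier for every $x\in H_x$, and they argue that its tightest constant is as hard to compute as a solution of (1). Buchheim [2] later showed that some correct constant can be computed in polynomial time. Its value is exponential in general, even when a small one would do. This leaves a question between the two results:

*How close to the tightest constant of the second proxy can one get in polynomial time?*

The question requires a normalization. Multiplying a constraint by a positive number divides its multiplier by that number, so $M_d$ can be reduced arbitrarily at the expense of $M_p$. We therefore measure each multiplier against the range of its slack. This gives a scale-free constant $M^*$, defined in Section 2. For bounded $H$ and every fixed $\varepsilon\in(0,1)$, we prove the following.

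| Decisions to be protected | Factor in polynomial time | NP-hard factor |
|---|---|---|
| All, $n=1$ | $\ell$ | $\ell-\ell^\varepsilon$ |
| All, $n=2$ | | $2^{(1-\varepsilon)L}$ |
| Those of depth $\alpha>0$ | $(1+1/\alpha)\ell$, for all $n$ | $(1+1/\alpha)(\ell-\ell^\varepsilon)$, for $n=2$ and $\alpha\le1/3$ |

The algorithms are given in Section 3. The first one also covers independent followers that each depend on one linear form in $x$. The lower bounds are proved in Section 4. There we also show that the smallest constant retaining just the bilevel optimal solutions is inapproximable already for $n=1$.

We are not aware of earlier approximation guarantees for these constants. Exponential inapproximability is known for a condition measure that ranges over all bases of a matrix [9], but that measure does not involve a leader. Sugishita and Carvalho [8] proved that (1) is NP-hard with a single upper-level variable. Our reduction borrows their idea of letting the follower decode a truth assignment from one number, and it uses the standard device of geometrically decreasing weights. The proof of Theorem 2 is a variant of the classical bound on multipliers by a Slater point; see, e.g., [6].

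## 2. A Scale-Free Big-M

We make the following assumption throughout. If its last part fails, then (1) is infeasible.

**Assumption A.** *The data are rational, $H$ is nonempty and bounded, and $\Lambda$ is nonempty.*

For $x\in H_x$, the lower level then has a finite optimal value $\varphi(x)$ and a nonempty set $\Lambda(x)\subseteq\Lambda$ of optimal multipliers. Define

$$
U_i:=\max_{(x,y)\in H}s_i(x,y),\qquad \|\lambda\|_U:=\max_iU_i\lambda_i,
$$

$$
M(x):=\min_{\lambda\in\Lambda(x)}\|\lambda\|_U,\qquad M^*:=\max_{x\in H_x}M(x).
$$

The last maximum exists because $\Lambda$ has finitely many faces. For every $M\ge M^*$, the constraints

$$
s_i(x,y)\le U_i(1-z_i),\qquad U_i\lambda_i\le Mz_i,\qquad z_i\in\{0,1\}\tag{3}
$$

give an exact model of (1). A row with $U_i=0$ is tight on all of $H$, so its multiplier needs no bound.

The constant $M^*$ does not change if rows are rescaled. In every scaling, an $M_p$ that is valid on $H$ and an $M_d$ that satisfies the second proxy obey $M_pM_d\ge M^*$. If all $U_i$ are positive, scaling them to one permits equality.

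We also consider the task of protecting only those decisions that keep a distance from the boundary of $H_x$. For $\alpha\ge0$, let

$$
H_x^\alpha:=\{\bar x\in H_x:\ \bar x+\alpha(\bar x-x)\in H_x\text{ for all }x\in H_x\},\qquad M^*_\alpha:=\max_{x\in H_x^\alpha}M(x).
$$

We say that the points of $H_x^\alpha$ have *depth* $\alpha$. These sets are the level sets of the symmetry function of $H_x$, and they contain the centroid for $\alpha\le1/n$; see [1]. For $H_x=[0,1]^n$, we have $H_x^\alpha=[\beta,1-\beta]^n$ with $\beta=\alpha/(1+\alpha)$. Note that $M_0^*=M^*$.

**Approximating the big-$M$ within a factor $\rho$.**

*Input:* An instance of (1) satisfying Assumption A, and a rational $\alpha\ge0$ with $H_x^\alpha\ne\emptyset$.

*Task:* Find $\hat M$ with $M_\alpha^*\le\hat M\le\rho M^*_\alpha$.

For $\lambda\in\Lambda$, let $g_\lambda(x):=\lambda^\top(b-Cx)$. Linear programming duality gives the following facts.

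**Observation 1.** *For $\lambda\in\Lambda$, we have $\lambda^\top s(x,y)=f^\top y-g_\lambda(x)$. Moreover, $g_\lambda\le\varphi$, with equality at $x\in H_x$ if and only if $\lambda\in\Lambda(x)$.*

Our main tool is the largest duality gap that a multiplier leaves on $H$. We set

$$
\Gamma(\lambda):=\max_{(x,y)\in H}\lambda^\top s(x,y),\qquad \Gamma_x:=\min_{\lambda\in\Lambda(x)}\Gamma(\lambda),\qquad R:=\min_{\lambda\in\Lambda}\Gamma(\lambda).
$$

**Lemma 1.** *Every $\lambda\ge0$ satisfies $\|\lambda\|_U\le\Gamma(\lambda)\le\ell\|\lambda\|_U$. In particular, $M(x)\le\Gamma_x\le\ell M(x)$ for $x\in H_x$. The values $R$ and $\Gamma_x$, for rational $x\in H_x$, and corresponding minimizers can be computed in polynomial time.*

*Proof.* All terms $\lambda_is_i$ are nonnegative on $H$, and the maximum of the $i$th term is $U_i\lambda_i$. This proves the inequalities. By duality,

$$
\Gamma(\lambda)=\min_{\pi,\xi\ge0}\left\{-a^\top\pi-b^\top(\lambda+\xi):\ A^\top\pi+C^\top(\lambda+\xi)=0,\ B^\top\pi+D^\top(\lambda+\xi)=0\right\}.
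$$

Treating $\lambda\in\Lambda$ as a further variable gives a linear program for $R$. Adding the equation $g_\lambda(x)=\varphi(x)$ gives one for $\Gamma_x$. □

Consequently, auxiliary variables or redundant constraints cannot reduce $M^*$ by more than a factor equal to the number of rows used.

**Corollary 1.** *Suppose that a second instance satisfies Assumption A, has $\ell'$ lower-level rows, and has the constant $M'^*$. Suppose also that both instances have the same value function $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and the same set $\{(x,f^\top y):(x,y)\in H\}$. Then $M^*\le\ell'M'^*$.*

*Proof.* Let $h_0+h^\top x$ be an affine minorant of $\varphi$ that is exact at $\bar x\in H_x$. Then $\min\{f^\top y-h^\top x:s(x,y)\ge0\}=h_0$. An optimal dual solution $\lambda$ of this problem lies in $\Lambda$ and satisfies $g_\lambda(x)=h_0+h^\top x$ for all $x$. Hence the functions $g_\lambda$ with $\lambda\in\Lambda(\bar x)$ are precisely the affine minorants that are exact at $\bar x$. By Observation 1, both instances have the same $\Gamma_{\bar x}$, and Lemma 1 applies. □

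Section 3 of [5] assumes that, for every $x\in H_x$, the lower level has a unique solution at which the linear independence constraint qualification (LICQ) holds. We cannot adopt this assumption, because it removes all hardness. Related rigidity phenomena for nonlinear lower levels are studied in [4].

**Proposition 1.** *Suppose that $\Lambda(x)$ is a singleton for every $x\in H_x$, as is the case under the assumption just described. Then $\Lambda(x)=\{\lambda\}$ for one fixed $\lambda$. Hence $M^*=\|\lambda\|_U$, and (1) is a linear program.*

*Proof.* For each vertex $\lambda$ of $\Lambda$, the set $\{x\in H_x:\lambda\in\Lambda(x)\}$ is closed. These finitely many sets cover $H_x$, and they are disjoint by hypothesis. Since $H_x$ is connected, only one of them is nonempty. The bilevel feasible set is then $\{(x,y)\in H:\lambda^\top s(x,y)=0\}$. □

A hardness result for the second proxy must therefore allow LICQ to fail somewhere. We will see that a set of measure zero suffices.

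## 3. Valid Bounds in Polynomial Time

Practitioners often sample a few multipliers and apply a safety factor. If the leader influences the follower in only one direction, this can be made rigorous with two samples and the safety factor $\ell$.

**Theorem 1.** *Suppose that Assumption A holds and that $\operatorname{rank}[C\ D]\le\operatorname{rank}D+1$, which is the case if $n=1$. Then one can compute in polynomial time two points $x^-,x^+\in H_x$ such that*

$$
\hat M:=\max\{\Gamma_{x^-},\Gamma_{x^+}\}=\max_{x\in H_x}\Gamma_x .
$$

*In particular, $M^*\le\hat M\le\ell\max\{M(x^-),M(x^+)\}\le\ell M^*$.*

*Proof.* Gaussian elimination yields a representation $C=DT+hq^\top$ with a matrix $T$ and vectors $h,q$. For $\lambda\in\Lambda$, we obtain

$$
g_\lambda(x)=\lambda^\top b-f^\top Tx-(\lambda^\top h)\,q^\top x .
$$

The middle term does not depend on $\lambda$. Thus $\Lambda(x)$ depends only on $t=q^\top x$, and the difference of any two functions $g_\lambda$ is affine in $t$.

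Let $x^-$ and $x^+$ minimize and maximize $q^\top x$ over $H_x$, with values $t^-$ and $t^+$. Let $\lambda^\pm\in\Lambda(x^\pm)$ attain $\Gamma_{x^\pm}$. Consider $\bar x\in H_x$ and put $\bar t=q^\top\bar x$. If $\bar t\in\{t^-,t^+\}$, then $\Gamma_{\bar x}$ equals $\Gamma_{x^-}$ or $\Gamma_{x^+}$.

Otherwise, take any $\lambda\in\Lambda(\bar x)$. By Observation 1, the function $g_\lambda-g_{\lambda^+}$ is nonnegative at $\bar t$ and nonpositive at $t^+>\bar t$. Being affine, it is nonnegative for all $t\le\bar t$. In the same way, $g_\lambda-g_{\lambda^-}$ is nonnegative for all $t\ge\bar t$. Hence $g_\lambda\ge\min\{g_{\lambda^-},g_{\lambda^+}\}$ everywhere, and so

$$
\lambda^\top s(x,y)\le\max\{(\lambda^-)^\top s(x,y),\,(\lambda^+)^\top s(x,y)\}\le\hat M\qquad\text{for all }(x,y)\in H.
$$

This shows $\Gamma_{\bar x}\le\hat M$. The remaining claims follow from Lemma 1. □

Under this rank condition, the tightest bound on $\Gamma(\lambda)$ is thus computed exactly. The factor $\ell$ is lost only in passing to the componentwise bounds in (3). Arbitrary linear upper-level constraints are allowed, which gives the following extension.

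**Corollary 2.** *Suppose that Assumption A holds and that $D$ is block diagonal. Let block $j$ have $\ell_j$ rows and satisfy $\operatorname{rank}[C^j\ D^j]\le\operatorname{rank}D^j+1$. Then $M^*$ can be approximated within $\max_j\ell_j$ in polynomial time.*

*Proof.* The set $\Lambda(x)$ is a product over the blocks, so $M^*$ is the maximum of the blockwise constants. The proofs of Lemma 1 and Theorem 1 apply to each block with the common polytope $H$. □

In higher dimensions, large multipliers can be needed only near the boundary of $H_x$.

**Theorem 2.** *Suppose that Assumption A holds, and let $\alpha>0$ with $H_x^\alpha\ne\emptyset$. Then every $\lambda\in\Lambda(\bar x)$ with $\bar x\in H_x^\alpha$ satisfies*

$$
R/\ell\le\|\lambda\|_U\le(1+1/\alpha)R .
$$

*In particular, $\hat M=(1+1/\alpha)R$ approximates $M_\alpha^*$ within $(1+1/\alpha)\ell$.*

*Proof.* The lower bound follows from $R\le\Gamma(\lambda)\le\ell\|\lambda\|_U$.

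For the upper bound, let $\lambda^0$ attain $R$ and put $\psi:=g_\lambda-g_{\lambda^0}$. By Observation 1, we have $\psi(\bar x)\ge0$ and

$$
\psi(x)=(\lambda^0)^\top s(x,y)-\lambda^\top s(x,y)\le R\qquad\text{for all }(x,y)\in H .
$$

Fix $(x,y)\in H$. Since $\bar x+\alpha(\bar x-x)\in H_x$ and $\psi$ is affine,

$$
R\ge(1+\alpha)\psi(\bar x)-\alpha\psi(x)\ge-\alpha\psi(x).
$$

Therefore $\lambda^\top s(x,y)=(\lambda^0)^\top s(x,y)-\psi(x)\le R+R/\alpha$. Lemma 1 completes the proof. □

Unlike the constant of Theorem 1, this one protects a bilevel optimal solution only if that solution is known to have depth $\alpha$.

## 4. Hardness of Improving These Bounds

One family of instances yields all the lower bounds in the table. The follower decodes $x_1$ into a truth assignment and evaluates a formula, using only tiny multipliers. A satisfying assignment then moves a multiplier mass of one, otherwise spread over many rows, onto a single row. A second upper-level variable lets us stretch the slack range of that row.

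Let $\Phi$ be a CNF formula with variables $X_1,\dots,X_N$ and $P$ clauses, each having at most three literals on distinct variables. After adding two fresh variables, we may assume that $\Phi$ contains the unit clauses $X_1$ and $\neg X_2$.

We introduce $G:=N+P$ lower-level variables $u_1,\dots,u_{N-1},v_1,\dots,v_P,w$. We call them *gates* and also denote them by $y_1,\dots,y_G$, in this order. With the abbreviations $e_1:=2x_1-1$ and $e_{j+1}:=2u_j-1$, their rows are

$$
\begin{aligned}
&u_j\ge e_j,\quad u_j\ge-e_j &&\text{for } j=1,\dots,N-1,\\
&v_r\ge e_j &&\text{if clause } r \text{ contains } X_j,\\
&v_r\ge -e_j &&\text{if clause } r \text{ contains } \neg X_j,\\
&w\ge-\tfrac{2r-1}{2P}\,v_r &&\text{for } r=1,\dots,P .
\end{aligned}\tag{4}
$$

The *forward evaluation* at $x_1$ sets each gate, in order, to the largest of its right-hand sides.

**Lemma 2.** *For $x_1\in[0,1]$, all values of the forward evaluation lie in $[-1,1]$, and the following hold.*

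*(a) If $w<0$, then $\Phi$ is satisfiable and $x_1\in(1/2,3/4)$.*

*(b) If $\Phi$ is satisfiable, then $w\le-2^{-N}/(2P)$ for some $x_1$.*

*(c) For all but finitely many $x_1$, we have $w\ne0$ and each gate has exactly one tight row.*

*Proof.* The forward evaluation satisfies $e_{j+1}=2|e_j|-1$, which gives the bounds.

(a) If $w<0$, then all $v_r$ are positive. Setting $X_j$ to true exactly if $e_j>0$ therefore satisfies $\Phi$. The two unit clauses give $e_1>0>e_2$, that is, $x_1\in(1/2,3/4)$.

(b) Let $\tau_j\in\{\pm1\}$ encode a satisfying assignment. Define $e_N=\tau_N/2$ and, going backward, $e_j=\tau_j(1+e_{j+1})/2$. Both $|e_j|$ and $1-|e_j|$ are at least $(1-|e_{j+1}|)/2$, so $|e_j|\ge2^{-N}$ for all $j$. The forward evaluation at $x_1=(1+e_1)/2$ reproduces these values and gives $v_r\ge2^{-N}$ for all $r$.

(c) The function $e_j$ is piecewise affine in $x_1$ with slopes $\pm2^j$. On each of finitely many pieces, the right-hand sides of any one gate thus have distinct nonzero slopes. For $w$, this holds because the odd factors $2r-1$ are distinct. □

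We complete the instance using an integer $K\ge1$ and rationals $\sigma\ge0$ and $\beta\in[0,1/4]$ with $\sigma\beta\le1$. Put $\delta:=7^{-G}/(2K)$. We add lower-level variables $p_1,\dots,p_K$, the rows $p_k\ge0$, and the row

$$
\frac1K\sum_{k=1}^Kp_k+\delta w+\sigma(x_2-\beta)\ge0 .\tag{5}
$$

If $\sigma=0$, we omit $x_2$, so that $n=1$. Otherwise $n=2$. The follower minimizes

$$
\sum_{j=1}^Gf_jy_j+\frac1Kp_1+\frac{1+\delta}K\sum_{k=2}^Kp_k,\qquad f_j:=2\delta\,7^{G-j}.
$$

The upper-level constraints are $x\in[0,1]^n$, $|y_j|\le1$ for all gates, and $p_k\le1+\delta$ for all $k$. The leader minimizes $w$. Finally, define

$$
\theta(x):=-\delta w+\sigma(\beta-x_2),
$$

where $w$ is taken from the forward evaluation at $x_1$.

**Lemma 3.** *This instance satisfies Assumption A and has $H_x=[0,1]^n$. For every $x\in H_x$, the lower-level solution is unique. It consists of the forward evaluation together with $p_1=K\max\{\theta(x),0\}$ and $p_2=\dots=p_K=0$. LICQ holds at this solution for almost every $x$. Moreover,*

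$$
M(x)\le\frac{(1+\delta)^2}K\quad\text{if }\theta(x)\le0,\qquad\quad M(x)\ge1+\sigma(1-\beta)\quad\text{if }\theta(x)>0 .
$$

*Proof.* The set $H$ is bounded. For $x\in[0,1]^n$, the forward evaluation together with $p_k=1+\delta$ for all $k$ gives (5) a slack of at least $1+\sigma(x_2-\beta)\ge0$. Hence $H_x=[0,1]^n$. Taking $x_2=1$ shows that the slack range $U_*$ of (5) is at least $1+\sigma(1-\beta)$. The rows $p_k\ge0$ have range $1+\delta$, and the rows in (4) have range at most $4$.

The point in the statement is feasible for the lower level. We construct multipliers for it, writing $\lambda_*$ for that of (5).

- If $\theta(x)\le0$, set $\lambda_*=0$ and give each row $p_k\ge0$ the cost of $p_k$ as its multiplier.
- If $\theta(x)>0$, set $\lambda_*=1$, give the row $p_1\ge0$ the multiplier $0$, and give each remaining row $p_k\ge0$ the multiplier $\delta/K$.

In both cases the dual equations of the variables $p_k$ hold.

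Next, select one tight row for each gate $i$, and give all other rows of (4) the multiplier zero. Let $a_{ij}$ be the coefficient of $y_j$ on the right-hand side of the selected row, so that $|a_{ij}|\le2$. The dual equations of the gates determine the multipliers $\mu_j$ of the selected rows:

$$
\mu_G=f_G-\delta\lambda_*,\qquad \mu_j=f_j+\sum_{i>j}a_{ij}\mu_i\quad(j<G).
$$

We claim that $f_j/2\le\mu_j\le3f_j/2$. This holds for $j=G$ because $f_G=2\delta$. For smaller $j$, it follows by backward induction from

$$
\Bigl|\sum_{i>j}a_{ij}\mu_i\Bigr|\le3\sum_{i>j}f_i\le\frac{f_j}2 .
$$

We have thus found a point of $\Lambda$ that is complementary to the stated solution. It is positive on $m=G+K$ rows that form a nonsingular triangular system. Hence the solution is optimal and unique. Further rows are tight only if a gate has two tight rows or $\theta(x)=0$. By Lemma 2(c) and the definition of $\theta$, this happens only on a null set, which proves the claim on LICQ.

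Suppose that $\theta(x)\le0$. Then each gate row contributes at most $4\cdot\frac32f_1<1/K$ to $\|\lambda\|_U$, each row $p_k\ge0$ contributes at most $(1+\delta)^2/K$, and (5) contributes zero.

Suppose that $\theta(x)>0$. Then $p_1>0$, so the dual equation of $p_1$ forces $\lambda_*=1$ for every optimal multiplier. Hence $M(x)\ge U_*$. □

We can now state the main result of this section.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates*

*(a) $M^*$ within $\ell-\ell^\varepsilon$ for $n=1$;*

*(b) $M^*_\alpha$ within $(1+1/\alpha)(\ell-\ell^\varepsilon)$ for $n=2$ and any given rational $\alpha\in(0,1/3]$;*

*(c) $M^*$ within $2^{(1-\varepsilon)L}$ for $n=2$, where $L$ is the encoding length of the instance.*

*This holds even for instances that satisfy Assumption A, have $H_x=[0,1]^n$, have a unique lower-level solution for every $x\in H_x$, and satisfy LICQ for almost every $x\in H_x$.*

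*Proof.* We choose the parameters as follows:

- For (a), let $\sigma=\beta=0$.
- For (b), let $\beta=\alpha/(1+\alpha)$ and $\sigma=1/\beta$.
- For (c), let $\beta=0$ and $\sigma=2^E$, with $E$ specified below.

In each case the decisions to be protected form the box $[\beta,1-\beta]^n$. Put $Y:=1+\sigma(1-\beta)$. Its value is $1$, $1+1/\alpha$, and $1+2^E$, respectively.

If $\Phi$ is unsatisfiable, Lemma 2(a) gives $\theta\le0$ on this box. By Lemma 3, the constant to be approximated is then at most $(1+\delta)^2/K$. If $\Phi$ is satisfiable, Lemma 2 gives some $x_1\in(1/2,3/4)$ with $w<0$. Setting $x_2=\beta$ if $n=2$, we obtain a point of the box with $\theta>0$. The constant is then at least $Y$. Hence any approximation within a factor

$$
\rho<\frac{YK}{(1+\delta)^2}\tag{6}
$$

decides whether $\Phi$ is satisfiable.

For (a) and (b), take $K:=\lceil(4G+2)^{1/\varepsilon}\rceil$, which is polynomial in the size of $\Phi$. Since $K\le\ell\le K+4G$, we have

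$$
\ell-\ell^\varepsilon\le K-2<K(1-2\delta)\le\frac K{(1+\delta)^2}.
$$

Thus (6) holds.

For (c), take $K=1$, so that $(1+\delta)^2<2$. The number $\sigma$ occurs only once in the instance. Hence $L\le E+L_0$, where $L_0$ is polynomial in the size of $\Phi$ and independent of $E$. The choice $E:=\lceil(L_0+1)/\varepsilon\rceil$ gives $(1-\varepsilon)L\le E-1$, and (6) holds again. □

**Remark 1 (the dual polyhedron is bounded).** Choosing its components in order, one finds a vector $\bar y$ with $D\bar y>0$. The equation $\lambda^\top D\bar y=f^\top\bar y$ then shows that $\Lambda$ is bounded. On these instances, the tightest constant of the first proxy is therefore found by linear programming. The hardness here has a different source than in Section 2 of [5].

**Remark 2 (the normalization is needed).** In part (a), the multiplier of (5) can be kept at zero for all $x$ if and only if $\Phi$ is unsatisfiable. So the tight bound for an individual row cannot be approximated within any factor, unless P = NP. Multiplying (5) by $2^{-E}$ also gives an exponential gap for the unnormalized constant $M_d$ with $n=1$.

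**Remark 3 (coupling constraints are not needed).** If LICQ is not required, the upper-level bounds on lower-level variables can be avoided. Replace $p_1,\dots,p_K$ by a single variable $p$ of cost one. It replaces their average in (5) and has $K$ copies of the row $p\ge0$. Now move the $O(G)$ bounds on $p$ and the gates to the lower level.

On $[\beta,1-\beta]^n$, the solution with $p=\max\{\theta(x),0\}\le\delta$ satisfies these bounds and remains the unique optimum. If $\theta(x)\le0$, give each copy the multiplier $1/K$. If $\theta(x)>0$, then $\lambda_*=1$ as before. Since $\ell=K+O(G)$, all three factors in Theorem 3 remain NP-hard.

Finally, we show that Theorem 1 is specific to the second proxy. Let $M^{\mathrm{opt}}$ be the maximum of $M(x)$ over all bilevel optimal solutions $(x,y)$. It is the smallest $M$ for which (3) retains all of them.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates $M^{\mathrm{opt}}$ within $2^{(1-\varepsilon)L}$, even for feasible instances with $n=1$ that satisfy Assumption A.*

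*Proof.* Take $K=1$ and $\eta:=2^{-N}/(4P)$. Append a gate $w'$ with the rows $w'\ge-w$ and $w'\ge\eta-x_1$, increasing $G$ by one. Replace (5) by $p_1+2^Ex_1\ge\delta$, and let the leader maximize $w'$.

The multiplier construction of Lemma 3 applies with $\theta(x)=\delta-2^Ex_1$ and $\mu_G=f_G$. The new row has slack range $1+2^E$. Hence $M(x)<2$ if $\theta(x)\le0$, and $M(x)>2^E$ otherwise. Every lower-level solution satisfies the upper-level bounds and has $w'=\max\{-w,\eta-x_1\}$.

If $\Phi$ is unsatisfiable, then $w\ge0$ throughout. The only optimal decision is then $x_1=0$, so $M^{\mathrm{opt}}>2^E$. If $\Phi$ is satisfiable, the optimal value is at least $2\eta$ by Lemma 2(b). Every optimal solution then has $w<0$, and thus $x_1>1/2$ by Lemma 2(a). Hence $M^{\mathrm{opt}}<2$. Choosing $E$ as in Theorem 3(c) completes the proof. □

## 5. Conclusion

For a bounded high-point relaxation, a scale-free big-$M$ that retains an optimal multiplier for every upper-level decision can be found up to a factor of $\ell$ if the leader acts on the follower in one direction. This holds although such bilevel problems are NP-hard. Unless P = NP, the factor is optimal up to lower-order terms, and a second direction rules out even $2^{(1-\varepsilon)L}$. The additional difficulty is confined to the boundary of $H_x$: for two variables and depth $\alpha\le1/3$, the best possible factor is asymptotically $\ell(1+1/\alpha)$.

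For modeling, we suggest normalizing each lower-level row by its slack range and checking the rank condition of Corollary 2. If it holds, a few linear programs per block give a provably correct constant. It remains open which other structured lower levels admit a polynomial factor on all of $H_x$.

## References

[1] A. Belloni and R. M. Freund. "On the symmetry function of a convex set." *Mathematical Programming* 111 (2008), pp. 57–93.

[2] C. Buchheim. "Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations." 2023. arXiv:2307.06639.

[3] J. Fortuny-Amat and B. McCarl. "A representation and economic interpretation of a two-level programming problem." *Journal of the Operational Research Society* 32.9 (1981), pp. 783–792.

[4] X. Jiang, C. He, M. Hong, and S. Zhang. "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem." 2026. arXiv:2605.14409.

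[5] T. Kleinert, M. Labbé, F. Plein, and M. Schmidt. "There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization." *Operations Research* 68.6 (2020), pp. 1716–1721. Sections and assumptions are cited from the preprint hal-02106642v1.

[6] A. Nedić and A. Ozdaglar. "Approximate primal solutions and rate analysis for dual subgradient methods." *SIAM Journal on Optimization* 19.4 (2009), pp. 1757–1780.

[7] S. Pineda and J. M. Morales. "Solving linear bilevel problems using big-Ms: Not all that glitters is gold." *IEEE Transactions on Power Systems* 34.3 (2019), pp. 2469–2471.

[8] N. Sugishita and M. Carvalho. "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable." 2025. arXiv:2510.21126.

[9] L. Tunçel. "Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard." *Mathematical Programming* 86 (1999), pp. 219–223.
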